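# Nearly Sharp Error Bounds of Modal Regression for Every Bounded Class and Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-based additive models are designed for skewed and heavy-tailed noise, but their known error bounds are one-sided and rest on capacity conditions borrowed from least squares. This paper determines the minimax excess modal risk, up to one logarithmic factor, for every uniformly bounded hypothesis class and every input distribution. The noise may depend arbitrarily on the input, provided that its conditional density is bounded and Hölder smooth of order $\beta\le2$. The answer is a metric entropy in truncated distances. The upper bound comes from an exhaustive-search estimator that uses a different bandwidth on each link of a chain. For balls of bounded kernels, including additive kernels with dependent covariates, the entropy reduces, up to further logarithms, to the eigenvalues left after deleting a set of inputs. It follows that eigenvalue decay does not determine the learning rate. For $\beta=2$ and eigenvalues of order $\ell^{-1/\alpha}$, $0<\alpha<1$, the possible rate exponents fill exactly the interval $[\frac{2}{5+2\alpha},\min\{\frac25,\frac{2}{2+5\alpha}\}]$, and the usual sup-norm condition forces the slowest of them.

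**Keywords:** modal regression; additive models; reproducing kernel Hilbert spaces; minimax rate; chaining

## 1. Introduction

Sparse additive models [1] are a standard way to make nonparametric regression feasible in high dimensions, and their minimax rates for the conditional mean are well studied [2]. Two principles support that theory. In a reproducing kernel Hilbert space (RKHS), the rate is read from the eigenvalues of the kernel [3,4]. For a general class, it is read from the metric entropy [5,6]. Recent work treats heavy-tailed noise [7] and additive models under dependent designs with densities bounded above and below [8].

To our knowledge, neither principle has had a counterpart for the conditional mode. Deng, Chen, Song and Pan [9] proposed a mode-based sparse additive model with no restriction on the dependence among covariates. They stated an excess risk of order $n^{-1/(4+4\alpha)}$ under the eigenvalue bound $b_\ell\lesssim\ell^{-1/\alpha}$ and the sup-norm condition

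$$\|f\|_\infty\lesssim\|f\|_2^{1-\alpha}\|f\|_K^{\alpha}\qquad\text{for all } f\in\mathcal H_K. \tag{1}$$

This leaves open what the best possible error is at a given design, and whether these two conditions describe it.

Modal regression has been analyzed for linear models [10,11], by local smoothing [12], by empirical risk minimization [13], and with sparse penalties [14,15]. These works give upper bounds or limit laws for particular estimators. Minimax rates for the mode of a single density are classical [16]. The related problem of policy learning with continuous treatments has regret bounds [17] and oracle inequalities with one data-chosen bandwidth [18]. The entropy theory of [5,6] does not apply directly, because the modal risk is not comparable to an information distance. Missing a peak of width $h$ and height $h^\beta$ costs $h^\beta$, while the peak carries information of order $h^{2\beta+1}$. Moreover, different widths can matter in different parts of the input space.

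Our approach has three components: truncated distances indexed by the bandwidth, a chained estimator whose bandwidth grows as the approximation becomes finer, and a change of density for kernels. For bounded conditional densities of smoothness $0<\beta\le2$, it gives the following results.

- Theorem 1 determines the minimax excess risk for every uniformly bounded class and every design, up to one logarithm. For $\beta=2$, both of its bounds are attained (Proposition 2).
- Theorem 2 expresses the rate of sparse additive models with bounded kernels through trimmed eigenvalues, for arbitrary dependence among covariates. Its bounds agree up to logarithms and an additive cost of variable selection.
- For $\beta=2$, Theorem 3 finds all exponents compatible with a polynomial eigenvalue decay. It shows that (1) selects the least favorable one.
- For $\beta=2$, Proposition 1 gives a class with minimax risk $O(n^{-2/5})$ on which the usual penalized estimator has risk at least of order $n^{-1/3}$. This holds for compactly supported smoothing kernels, any prescribed bandwidth up to $1/4$, and any penalty that does not use the responses.

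Section 2 describes the model and the estimator. Section 3 proves the error bounds, Section 4 evaluates them on explicit designs, and Section 5 concludes.

## 2. Methodology

### 2.1. Modal Regression

Let $\rho$ be any probability measure on a measurable space $\mathcal X$. We call it the design and write $\|\cdot\|_2$ for the norm of $L_2(\rho)$. The data $\{(x_i,y_i)\}_{i=1}^n$ are independent copies of $(X,Y)$, where $X\sim\rho$ and $Y$ has conditional density $q_x$ given $X=x$. All functions are assumed measurable. As in [9,13], a predictor is evaluated by

$$\mathcal R(f)=\int q_x(f(x))\,d\rho(x).$$

**Assumption 1.** *For fixed $0<\beta\le2$ and $L,B>0$, and for all $x,y,t$,*

$$q_x(y)\le q_x(f^*(x))\le B,\qquad |q_x(y+t)+q_x(y-t)-2q_x(y)|\le L|t|^\beta .$$

The case $\beta=2$ covers the bounded second derivative required by the comparison theorem of [13], on which [9] relies. We impose no moment condition, symmetry, unimodality, lower bound on curvature, or regularity in $x$.

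For an estimator $\tilde f$, let $r_n(\tilde f,f^*)$ be the supremum of $E[\mathcal R(f^*)-\mathcal R(\tilde f)]$ over all families $(q_x)$ that satisfy Assumption 1 with mode $f^*$. For a nonempty class $\mathcal F$ of functions into $[-M,M]$, define

$$\mathfrak M_n(\mathcal F,\rho)=\inf_{\tilde f}\sup_{f^*\in\mathcal F}r_n(\tilde f,f^*).$$

The estimator may depend on $\rho$ and need not belong to $\mathcal F$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\beta,L,B,M$.

Let $\phi$ be an even probability density with $\phi\le1$ and $\int t^2\phi(t)\,dt\le1$, such as the Gaussian or Epanechnikov kernel. Put $\phi_h=h^{-1}\phi(\cdot/h)$ and

$$\hat{\mathcal R}^h(f)=\frac1n\sum_{i=1}^n\phi_h(y_i-f(x_i)).$$

Since $f^*(x)$ maximizes $q_x$ and $\phi$ is even, Assumption 1 gives

$$q_x(f^*(x))-q_x(y)\le\min\{B,\;L|y-f^*(x)|^\beta\}, \tag{2}$$

$$\big|E[\phi_h(Y-y)\mid X=x]-q_x(y)\big|\le Lh^\beta/2 . \tag{3}$$

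### 2.2. Sparse Additive Models

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$. Let $K_j$ be a measurable kernel on $\mathcal X_j$ with a separable RKHS and $K_j(u,u)\le1$. For $1\le s\le p$, consider

$$\mathcal F_{s,p}=\Big\{\sum_{j\in S}f_j:\ |S|=s,\ \ s\sum_{j\in S}\|f_j\|_{K_j}^2\le M^2\Big\}.$$

This is the union over $S$ of the balls $\mathcal B_M(K_S)$ of radius $M$ for the kernels $K_S=s^{-1}\sum_{j\in S}K_j$. The class defined by $\|f_j\|_{K_j}\le1$, as in [9], lies between the cases $M=1$ and $M=s$. A single kernel is the case $p=s=1$.

For a kernel $K$ and a measurable set $A\subseteq\mathcal X$, let $b_1(A)\ge b_2(A)\ge\dots$ be the eigenvalues, padded with zeros, of the quadratic form $f\mapsto\int_Af^2d\rho$ on $\mathcal H_K$. Equivalently, they are the eigenvalues of the integral operator of $K$ on $L_2(A,\rho)$. We call them trimmed eigenvalues. The ordinary eigenvalues are $b_\ell=b_\ell(\mathcal X)$, and $\sum_\ell b_\ell\le1$.

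### 2.3. Mode-Based Chained Estimator

Fix $J\ge1$ and bandwidths $h_k=2^{k-J}$ for $0\le k\le J$. For each $1\le k\le J$, take a finite nonempty dictionary $\mathcal G_k$ of functions. Give it code lengths $\omega_k\ge0$ with $\sum_{g\in\mathcal G_k}e^{-\omega_k(g)}\le1$.

A chain is a tuple $\mathbf g=(g_1,\dots,g_J)$ with $g_k\in\mathcal G_k$. It defines predictors by $u_0=0$ and

$$I_k(x)=\mathbf 1\{|g_k(x)-u_{k-1}(x)|>3h_k\},\qquad u_k=u_{k-1}+I_k\,(g_k-u_{k-1}).$$

With $\lambda_1=L+1$ and $\lambda_2=8B+4\lambda_1^2$, its score is

$$Q(\mathbf g)=\sum_{k=1}^J\Big\{\hat{\mathcal R}^{h_k}(u_k)-\hat{\mathcal R}^{h_k}(u_{k-1})-\frac{\lambda_1h_k^\beta}{n}\sum_{i=1}^nI_k(x_i)-\frac{\lambda_2\,\omega_k(g_k)}{nh_k^{\beta+1}}\Big\}. \tag{4}$$

The estimator $\hat f$ is the last predictor $u_J$ of a chain that maximizes $Q$.

**Remark 1.** *Simple approximations are compared at small bandwidths, and complex corrections at large ones. A correction is applied only where it is large relative to its bandwidth, so its smoothing bias is paid only on that set.*

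**Remark 2.** *Pointwise stopping in a chain appears in Ossiander [19], chaining as an algorithm in [20], and code-length oracle inequalities in Barron and Cover [21]. The truncated distances below are of the kind Talagrand uses for Bernoulli processes [22]. The new step is to tie the level of the chain, the threshold for a correction and the bandwidth together.*

## 3. Error Analysis

For $0<h\le1$, define a pseudometric $d_h\le1$ by

$$d_h(f,g)^2=\int\min\Big\{\frac{|f-g|^2}{h^2},1\Big\}\,d\rho .$$

The complexity of $(\mathcal F,\rho)$ at bandwidth $h$ is

$$e_n(h)=\inf_{\mathcal G}\Big\{h^\beta\sup_{f\in\mathcal F}\min_{g\in\mathcal G}d_h(f,g)^2+\frac{\log|\mathcal G|}{nh^{\beta+1}}\Big\}, \tag{5}$$

where $\mathcal G$ ranges over finite nonempty sets of functions. Taking a singleton shows that $e_n(h)\le h^\beta$.

We first bound the risk of $\hat f$ by a sum over bandwidths. We then show that the term at each bandwidth is unavoidable.

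**Lemma 1.** *Let Assumption 1 hold. For any chain, put $\chi_0=1$, $\chi_k=\mathbf 1\{|g_k-f^*|>h_k\}$ for $k\ge1$, and $D=\sum_{k=0}^Jh_k^\beta\chi_k$. Then, at every $x$,*

$$\sum_{k=1}^Jh_k^\beta I_k(x)\le5D(x),\qquad q_x(f^*(x))-q_x(u_J(x))\le(64L+B)D(x).$$

**Proof.** By construction, $|u_k-g_k|\le3h_k$ for $k\ge1$. If $\chi_k=\chi_{k-1}=0$ at $x$, then

$$|g_k-u_{k-1}|\le h_k+h_{k-1}+3h_{k-1}=3h_k .$$

Hence $I_k\le\chi_k+\chi_{k-1}$. The first claim follows because $1+2^\beta\le5$.

Let $k$ be the last index with $\chi_k(x)=1$. If $k=J$, use the bound $B=Bh_J^\beta$ in (2). Otherwise no correction is applied at $x$ after level $k+1$. Thus $|u_J-f^*|=|u_{k+1}-f^*|\le4h_{k+1}=8h_k$ at $x$, and (2) gives the bound $64Lh_k^\beta$. □

**Lemma 2.** *Under Assumption 1, for every design, every $f^*$ and all fixed dictionaries,*

$$r_n(\hat f,f^*)\le Ch_0^\beta+C\sum_{k=1}^J\min_{g\in\mathcal G_k}\Big\{h_k^\beta\,\rho(|g-f^*|>h_k)+\frac{\omega_k(g)}{nh_k^{\beta+1}}\Big\}.$$

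**Proof.** Fix $g_1,\dots,g_k$. Write $h=h_k$, $a_k=\int I_k\,d\rho$, $\Delta_k=\mathcal R(u_k)-\mathcal R(u_{k-1})$ and

$$W_k=\phi_h(Y-u_k(X))-\phi_h(Y-u_{k-1}(X))-\lambda_1h^\beta I_k(X).$$

This variable vanishes when $I_k(X)=0$, so (3) yields

$$-(2L+1)h^\beta a_k\le EW_k-\Delta_k\le-h^\beta a_k . \tag{6}$$

We have $0\le\phi_h\le1/h$ and $E[\phi_h(Y-y)^2\mid X]\le B/h$. Therefore

$$|W_k|\le\frac{1+\lambda_1}{h},\qquad EW_k^2\le\frac{(4B+2\lambda_1^2)a_k}{h}=\frac{\lambda_2a_k}{2h}.$$

Set $\theta_k=2h^{\beta+1}/\lambda_2$, so that $|\theta_kW_k|\le1$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ and (6) give

$$\log Ee^{\theta_kW_k}\le\theta_kEW_k+\theta_k^2EW_k^2\le\theta_k\Delta_k .$$

Let $\bar W_k$ be the sample mean of $W_k$. By independence and Jensen's inequality,

$$E\max_{g_1,\dots,g_k}\Big\{\bar W_k-\Delta_k-\frac{\sum_{j\le k}\omega_j(g_j)}{n\theta_k}\Big\}\le\frac1{n\theta_k}\log\sum_{g_1,\dots,g_k}e^{-\sum_{j\le k}\omega_j(g_j)}\le0 .$$

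Sum over $k$ and use $\sum_{k\ge j}\theta_k^{-1}\le2\theta_j^{-1}=\lambda_2h_j^{-\beta-1}$. The $\Delta_k$ telescope, so

$$E\max_{\mathbf g}\{Q(\mathbf g)-\mathcal R(u_J)+\mathcal R(0)\}\le0 .$$

Consequently $E\mathcal R(\hat f)-\mathcal R(0)\ge E\max Q\ge EQ(\mathbf g)$ for every fixed chain. The lower bound in (6) now gives

$$E\mathcal R(\hat f)\ge\mathcal R(u_J)-\sum_{k=1}^J\Big\{(2L+1)h_k^\beta a_k+\frac{\lambda_2\,\omega_k(g_k)}{nh_k^{\beta+1}}\Big\}.$$

Integrate the two bounds of Lemma 1, and then minimize over each $g_k$ separately. □

For lower bounds, fix an even $C^2$ density $q^\circ$ that is nonincreasing on $[0,\infty)$ and constant on $[-M-1,M+1]$. After a sufficiently large dilation, $q^\circ\le B/2$ and its second differences are at most $L|t|^\beta/2$ in absolute value. Let $\psi(t)=(1-t^2)_+^3$, for which $\|\psi''\|_\infty=6$ and $\int\psi<1$. For $|v|\le M$, $0<h\le1$ and $0<\tau\le\tau_0:=\min\{1/2,B/2,L/12\}$, set

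$$q_{v,h,\tau}(y)=\Big(1-\tau h^{\beta+1}\!\int\psi\Big)q^\circ(y)+\tau h^\beta\psi\Big(\frac{y-v}h\Big).$$

The second differences of the last term are at most $\tau h^\beta\min\{6t^2/h^2,2\}\le6\tau|t|^\beta$ in absolute value. So this density satisfies Assumption 1. It is unimodal with unique mode $v$, and

$$q_{v,h,\tau}(v)-q_{v,h,\tau}(y)\ge\tau h^\beta\min\{|y-v|^2/h^2,1\}, \tag{7}$$

$$\mathrm{KL}(q_{v,h,\tau}\,\|\,q_{v',h,\tau})\le C\tau^2h^{2\beta+1}\min\{|v-v'|^2/h^2,1\}. \tag{8}$$

For (8), bound the divergence by the $\chi^2$ divergence. The two densities differ only where both are at least $q^\circ(0)/2$, and $\int(\psi(u)-\psi(u-t))^2du\le C\min\{t^2,1\}$.

**Lemma 3.** *For every design, every class bounded by $M$ and every $0<h\le1$, we have $e_n(h)\le C\,\mathfrak M_n(\mathcal F,\rho)$.*

**Proof.** We use the following standard fact. If $m\ge2$ distributions have pairwise divergences at most $(\log m)/8$, then every test errs with probability at least $1/5$ under one of them. This follows from Fano's inequality for $m\ge3$ and from Pinsker's inequality for $m=2$ [23].

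Suppose that $f_1,\dots,f_m\in\mathcal F$ satisfy $\varepsilon<d_h(f_i,f_j)\le4\varepsilon$ for $i\ne j$. Attach to $f_i$ the conditional densities $q_{f_i(x),h,\tau}$, where

$$\tau=\min\Big\{\tau_0,\ c\sqrt{\frac{\log m}{nh^{2\beta+1}\varepsilon^2}}\Big\}.$$

By (8), the laws of the samples satisfy the divergence condition if $c$ is small. Given an estimator, consider the test that selects the nearest $f_i$ in $d_h$. When it errs, the estimator is at distance at least $\varepsilon/2$ from the truth. By (7),

$$\mathfrak M_n\ge\frac{\tau h^\beta\varepsilon^2}{20}\ge c_1\min\Big\{h^\beta\varepsilon^2,\ \varepsilon\sqrt{\frac{\log m}{nh}}\Big\}. \tag{9}$$

Take any $\mu>\mathfrak M_n/c_1$ and put $\varepsilon_j^2=4^j\mu h^{-\beta}$ for $j\ge0$. At $\varepsilon=\varepsilon_j$, the first entry of the minimum is at least $\mu$. Hence (9) forces

$$\log m\le nh\mu^2/\varepsilon_j^2=4^{-j}nh^{\beta+1}\mu .$$

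A maximal separated subset is a cover. So the part of $\mathcal F$ in any ball of radius $\varepsilon_{j+1}=2\varepsilon_j$ is covered by at most $\exp(4^{-j}nh^{\beta+1}\mu)$ balls of radius $\varepsilon_j$. One ball covers $\mathcal F$ once $\varepsilon_j\ge1$. Refining down to $j=0$ gives an $\varepsilon_0$-cover with $\log|\mathcal G|\le\frac43nh^{\beta+1}\mu$. Thus $e_n(h)\le\frac73\mu$. □

The passage from local to global covers is familiar from [6]. Here it costs only a constant, because the height of the peak can be lowered at coarse scales.

Let $\mathfrak R_n=E\sup_{f\in\mathcal F}|n^{-1}\sum_i\xi_if(x_i)|$ be the Rademacher complexity, where the $\xi_i$ are independent uniform signs. The main result is the following.

**Theorem 1.** *Let $\rho$ be any design and $\mathcal F$ any nonempty class bounded by $M$. Under Assumption 1, for all $n\ge1$,*

$$c\sup_{0<h\le1}e_n(h)\ \le\ \mathfrak M_n(\mathcal F,\rho)\ \le\ C\sum_{j\ge0}e_n(2^{-j}). \tag{10}$$

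*In particular, $e_n^*=\sup_he_n(h)$ satisfies*

$$c\,e_n^*\le\mathfrak M_n(\mathcal F,\rho)\le C\,e_n^*\log(2/e_n^*).$$

*The lower bound holds even if the noise is restricted to be unimodal with a unique mode.*

*If moreover $\beta>1$, $n\ge2$ and $\mathcal F$ is separable in the sup norm, there is an estimator that does not depend on $\rho$ and whose maximal risk over $\mathcal F$ is, at every design, at most*

$$C\Big\{\sum_{j\ge0}e_n(2^{-j})+\mathfrak R_n+\frac1n\Big\}.$$

**Proof.** The lower bound is Lemma 3, whose proof uses only unimodal densities. For the upper bound, let $\mathcal G_k$ nearly attain (5) at $h_k$, and let $\omega_k=\log|\mathcal G_k|$. Since $\rho(|g-f^*|>h)\le d_h(g,f^*)^2$, Lemma 2 gives (10) as $J\to\infty$. The second display follows from $e_n(2^{-j})\le\min\{e_n^*,2^{-j\beta}\}$.

When $\rho$ is unknown, use two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Note that $e_{n'}\le3e_n$ and $\mathfrak R_{n'}\le3\mathfrak R_n$. Let $\hat d_h$ be the empirical version of $d_h$ on the first subsample, and put

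$$Z_h=\sup_{f,g\in\mathcal F}|\hat d_h(f,g)^2-d_h(f,g)^2| .$$

The map $t\mapsto\min\{t^2/h^2,1\}$ is $(2/h)$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality [24] therefore give $EZ_h\le16\mathfrak R_{n'}/h$.

Choose $J$ with $h_0^\beta\le1/n$, and fix a countable dense subset of $\mathcal F$. Among its finite subsets, let $\mathcal G_k$ minimize the empirical version of (5) to within $h_k^\beta/n$. Moving the centers of a cover into $\mathcal F$ at most doubles its radius. So the population objective of $\mathcal G_k$ is at most

$$4e_{n'}(h_k)+2h_k^\beta Z_{h_k}+h_k^\beta/n .$$

Apply Lemma 2 to the second subsample, conditionally on the first. The claim follows because $\sum_kh_k^{\beta-1}\le C$ for $\beta>1$. □

Since the class is arbitrary, chained estimators can also be compared with any other procedure, one target at a time.

**Corollary 1.** *Fix a design, $n\ge3$ and any estimator $\tilde f$. There are dictionaries and code lengths such that, simultaneously for all $f^*$ bounded by $M$,*

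$$r_n(\hat f,f^*)\le C\,r_n(\tilde f,f^*)\log n+C\Big(\frac{\log\log n}{n}\Big)^{\beta/(2\beta+1)}.$$

**Proof.** Let $m=\lceil\log_2n\rceil$. For $0\le j\le m$, let $\mathcal F_j$ consist of the functions $f$ bounded by $M$ with $r_n(\tilde f,f)\le2^{-j}B$. For each nonempty $\mathcal F_j$, Lemma 3 gives a set $\mathcal G_{k,j}$ whose objective in (5) at $h_k$ is at most $C2^{-j}$.

Let $\mathcal G_k=\bigcup_j\mathcal G_{k,j}$. Give each element the smallest length $\log|\mathcal G_{k,j}|+\log(m+1)$ among the sets that contain it. Take $h_0\asymp(\log(m+1)/n)^{1/(2\beta+1)}$. For $f^*\in\mathcal F_j$, Lemma 2 bounds the risk by $C(2^{-j}\log n+h_0^\beta)$. The largest such $j$ satisfies $2^{-j}\le2r_n(\tilde f,f^*)/B+1/n$, and $(\log n)/n\le Ch_0^\beta$. □

We next compute the complexity for kernels. The main step shows that a small cover in $d_h$ forces small eigenvalues after one fixed set of inputs is deleted.

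**Lemma 4.** *Let $K$ be a measurable kernel with a separable RKHS and $K(x,x)\le1$. Suppose that its unit ball is covered by $N$ balls of $d_h$-radius $\varepsilon>0$. Then there are a measurable set $A$ and an integer $0\le k\le\log N$ such that*

$$h^{-2}b_{k+1}(A)+\rho(A^c)\le C_0\,\varepsilon^2\log\Big(2+\frac1{\varepsilon h}\Big),$$

*where $C_0$ is an absolute constant.*

**Proof.** Put $t=200$ and $\lambda=t^4\varepsilon^2h^2$. We first prove the following claim.

*If $V\subseteq\mathcal H_K$ has finite dimension $m>\log N$, there are a set $Z$ with $\rho(Z)\le\lambda/h^2$ and a subspace $W\subseteq V$ of dimension at least $m/2$ on which $\int_{Z^c}f^2d\rho\le\lambda\|f\|_K^2$.*

Let $v_x$ be the projection of $K(x,\cdot)$ onto $V$. For a symmetric operator $\Sigma$ on $V$ with $0\preceq\Sigma\preceq I/m$, define

$$\nu(x)=\langle v_x,\Sigma v_x\rangle_K,\qquad w(x)=\frac{h^2}{\max\{h^2,\nu(x)\}},\qquad T_w=\int w(x)\,v_x\otimes v_x\,d\rho(x).$$

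The map $\Sigma\mapsto\frac\lambda m(T_w+\lambda I)^{-1}$ is continuous and sends this compact convex set into itself. By Brouwer's theorem it has a fixed point, which we now use. Then

$$\int\min\{\nu,h^2\}\,d\rho=\int w\nu\,d\rho=\operatorname{tr}(T_w\Sigma)\le\lambda . \tag{11}$$

So $Z=\{\nu>h^2\}$ has measure at most $\lambda/h^2$, and $w=1$ outside $Z$. Let $r$ be the number of eigenvalues of $T_w$ above $\lambda$. It suffices to show that $r\le m/2$, since the remaining eigenvectors then span a suitable $W$.

Suppose that $r>m/2$. Let $F$ be a centered Gaussian element of $V$ with covariance $\Sigma$, and put $G=\sqrt w\,F$. Write $[\cdot]$ for clipping to $[-th,th]$. The variable $G(x)$ is Gaussian with variance $\min\{\nu(x),h^2\}$, and $|z-[z]|\le z^2/(4th)$. Hence (11) gives

$$E\|G-[G]\|_2^2\le\frac{3\lambda}{16t^2}.$$

Also $E\|F\|_K^2=\operatorname{tr}\Sigma\le1$. By Markov's inequality, with probability at least $1/2$, both $\|F\|_K\le2$ and $\|G-[G]\|_2\le\sqrt\lambda/t$.

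On this event, some center $g$ of the cover satisfies $d_h(F/2,g)\le\varepsilon$. Pointwise,

$$\big|[G]-[2\sqrt w\,g]\big|\le2t\min\{|F/2-g|,h\}.$$

Since $2th\varepsilon=2\sqrt\lambda/t$, the function $G$ lies in one of $N$ fixed $L_2(\rho)$ balls of radius $3\sqrt\lambda/t$.

Let $(\mu_i,f_i)_{i\le r}$ be orthonormal eigenpairs of $T_w$ with $\mu_i>\lambda$. The functions $\sqrt{w/\mu_i}\,f_i$ are orthonormal in $L_2(\rho)$. The coordinates of $G$ along them are independent Gaussians with variances

$$\frac{\lambda\mu_i}{m(\mu_i+\lambda)}\ge\frac{\lambda}{4r}.$$

A Euclidean ball of radius $a$ in $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}a^r$. So each of the $N$ balls has probability at most $(6\sqrt e/t)^r\le20^{-r}$. This implies $N\ge20^r/2>e^{2r}>e^m$, a contradiction. The claim is proved.

Now let $V_0$ be the span of the eigenfunctions with $b_\ell>\lambda$, so that $\dim V_0\le1/\lambda$. As long as $\dim V_{i-1}>\log N$, apply the claim to obtain $Z_i$ and $W_i$, and set $V_i=V_{i-1}\ominus W_i$. The dimension at least halves each time. The process therefore stops after $R\le C\log(2+1/(\varepsilon h))$ steps, with $C$ absolute.

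Put $A=(\bigcup_iZ_i)^c$ and $k=\dim V_R$. Then $\rho(A^c)\le R\lambda/h^2$. Any $f\perp V_R$ is an orthogonal sum of $R+1$ terms from $V_0^\perp,W_1,\dots,W_R$. On each of these spaces, $\int_Af^2d\rho\le\lambda\|f\|_K^2$. The Cauchy–Schwarz inequality and the min-max principle give $b_{k+1}(A)\le(R+1)\lambda$. □

Lemma 4 is a quantitative statement in the spirit of the Nikishin–Maurey factorization [25]. Its fixed point is a truncated and regularized version of Lewis's change of density [26].

Define

$$\Lambda_n(K)=\sup_{0<h\le1}\ \inf_{A,\ k\ge0}\Big\{h^{\beta-2}b_{k+1}(A)+h^\beta\rho(A^c)+\frac{k}{nh^{\beta+1}}\Big\}. \tag{12}$$

We call the expression in braces the cost of $(A,k)$. The choice $(\emptyset,0)$ costs $h^\beta$.

**Theorem 2.** *Let Assumption 1 hold, let the kernels be as in Section 2.2, and let $\rho$ be any joint distribution of the covariates. Put*

$$\Lambda_n=\max_{|S|=s}\Lambda_n(K_S),\qquad\delta_n=\Big(\frac{1+\log\binom ps}{n}\Big)^{\beta/(2\beta+1)}.$$

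*Then, for $n\ge2$,*

$$\frac{c\,\Lambda_n}{\log n}-\frac1n\ \le\ \mathfrak M_n(\mathcal F_{s,p},\rho)\ \le\ C\big(\Lambda_n\log^2n+\delta_n\big).$$

*For $\beta>1$, the upper bound is achieved by an estimator that does not depend on $\rho$.*

**Proof.** For the lower bound, fix $S$ and $h$. If $h^\beta<1/n$, the choice $(\emptyset,0)$ costs less than $1/n$. Otherwise take a cover that nearly attains (5) for $\mathcal F_{s,p}$, and increase its squared radius by $1/n$. Dividing the centers by $M$ gives a cover of the unit ball of $K_S$, with the radius multiplied by $\max\{1,1/M\}$. Lemma 4 then provides a pair of cost at most $C(e_n(h)+1/n)\log n$. Lemma 3 completes the lower bound.

For the upper bound, we may assume $\delta_n\le1$, since the risk never exceeds $B$. The dyadic $h$ with $h^\beta\le\delta_n$ contribute at most $C\delta_n$ to (10). There are $O(\log n)$ others, and each exceeds $1/n$.

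For such an $h$ and each $S$, choose a nearly optimal $(A,k)$ in (12). Project $f\in\mathcal B_M(K_S)$ onto the first $k$ eigenvectors associated with $A$. Then approximate the projection to within $h/n$ in the RKHS norm. This uses at most $(1+2Mn/h)^k$ centers and gives

$$d_h(f,g)^2\le\rho(A^c)+2M^2h^{-2}b_{k+1}(A)+2n^{-2}.$$

Taking the union over $S$, we obtain

$$e_n(h)\le C\Lambda_n\log n+\frac{2h^\beta}{n^2}+\frac{\log\binom ps}{nh^{\beta+1}}.$$

The last two terms sum to at most $C\delta_n$ over these $h$. Theorem 1 now gives the upper bound.

Finally, the Rademacher supremum over one ball has mean at most $M/\sqrt n$ and bounded differences $2M/n$. Taking the maximum over $S$ gives $\mathfrak R_n\le C\sqrt{(1+\log\binom ps)/n}\le C\delta_n$. So the last part of Theorem 1 applies. □

**Remark 3.** *Take $h=n^{-1/(2\beta+1)}$ in (12) and use $b_1\le b_1(A)+\rho(A^c)$. This gives*

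$$\Lambda_n(K)\ge b_1\,n^{-\beta/(2\beta+1)}. \tag{13}$$

*Hence Theorem 2 is sharp up to powers of $\log n$ whenever some $K_S$ has its top eigenvalue bounded below and $\log\binom ps$ is at most a power of $\log n$. Outside this range, $\delta_n$ is only an upper bound on the cost of selection, while Theorem 1 remains two-sided.*

## 4. Evaluation on Explicit Designs

This section evaluates the bounds analytically, with $\beta=2$ throughout. The first result settles the roles of the eigenvalue condition and of (1). Its implied constants may depend on the kernel and the design.

**Theorem 3.** *Fix a kernel as in Lemma 4 and a design such that $b_\ell\asymp\ell^{-1/\alpha}$, with $0<\alpha<1$. Put*

$$\gamma_-=\frac2{5+2\alpha},\qquad\gamma_+=\min\Big\{\frac25,\frac2{2+5\alpha}\Big\}.$$

*Then $\mathfrak M_n(\mathcal B_M(K),\rho)$ equals $\Lambda_n(K)$ up to powers of $\log n$, and the following hold.*

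1. *Always, $n^{-\gamma_+}\lesssim\Lambda_n(K)\lesssim n^{-\gamma_-}$.*
2. *Under (1), $\Lambda_n(K)\asymp n^{-\gamma_-}$.*
3. *For each $\gamma\in[\gamma_-,\gamma_+]$, some additive kernel in at most two covariates, with a suitable design, has $b_\ell\asymp\ell^{-1/\alpha}$ and $\Lambda_n(K)\asymp n^{-\gamma}$.*

**Proof.** The first assertion follows from Theorem 2 and (13).

Put $h_*=n^{-1/(5+2\alpha)}$. Use $(\emptyset,0)$ for $h\le h_*$ and $(\mathcal X,\lfloor h_*^{-2\alpha}\rfloor)$ for $h>h_*$. Both cost $O(h_*^2)$, which proves the upper bound in part 1.

Let $\varphi_\ell$ be the eigenfunctions, normalized in $L_2(\rho)$, and suppose that $\sum_{\ell\le2m}\varphi_\ell^2\le\Theta$ almost everywhere. If $\rho(A^c)\le m/(2\Theta)$, their Gram matrix on $A^c$ has trace at most $m/2$. It thus has at most $m$ eigenvalues above $1/2$. On a subspace of dimension $m$, we then have

$$\int_Af^2d\rho\ge\tfrac12\|f\|_2^2\ge\tfrac12b_{2m}\|f\|_K^2 ,$$

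so $b_m(A)\ge b_{2m}/2$. Separating the cases $k\ge m$ and $k<m$ in (12) gives, for every $h\le1$,

$$\Lambda_n(K)\ge\min\Big\{\frac{b_{2m}}2,\ \frac{h^2m}{2\Theta},\ \frac m{nh^3}\Big\}. \tag{14}$$

Since $\sum_\ell b_\ell\varphi_\ell^2\le1$, we may always take $\Theta=1/b_{2m}$. With $m=\lceil n^{2\alpha/(2+5\alpha)}\rceil$ and $h^2=1/m$, (14) gives $\Lambda_n(K)\gtrsim n^{-2/(2+5\alpha)}$. Together with (13), this proves part 1.

Applying (1) on the span of $\varphi_1,\dots,\varphi_{2m}$ allows $\Theta\lesssim b_{2m}^{-\alpha}\asymp m$. Then $h=h_*$ and $m=\lceil h_*^{-2\alpha}\rceil$ in (14) prove part 2.

For part 3, let $X_1$ be a categorical covariate with $P(X_1=i)\propto i^{-1/\alpha}$ for $i\ge1$. Let $K_1(i,i')=\mathbf 1\{i=i'\}$, whose eigenvalues are these probabilities. Put $\bar h=n^{-\alpha/(2+5\alpha)}$ and consider three ranges.

- For $h\le n^{-1/5}$, the choice $(\emptyset,0)$ costs at most $n^{-2/5}$.
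- For $n^{-1/5}<h\le\bar h$, take $k=\lceil(nh^5)^\alpha\rceil$ and $A=\{X_1\le k\}$. Then $b_{k+1}(A)=0$, and the cost is $O(n^{\alpha-1}h^{5\alpha-3})$. This expression is monotone in $h$, with endpoint values $n^{-2/5}$ and $n^{-2/(2+5\alpha)}$.
- For $h>\bar h$, the choice $(\mathcal X,\lfloor\bar h^{-2}\rfloor)$ costs $O(n^{-2/(2+5\alpha)})$.

Hence $\Lambda_n(K_1)\asymp n^{-\gamma_+}$.

Any other $\gamma$ in the interval equals $2/(5+2\alpha')$ for some $0<\alpha'\le\alpha$. Let $X_2$ be uniform on $[0,1]$, with any dependence on $X_1$, and let

$$K_2(u,u')\propto\sum_{\ell\ge1}\ell^{-1/\alpha'}\cos(2\pi\ell(u-u')),\qquad K_2(u,u)=1 .$$

Its eigenfunctions are bounded, so $\Theta\lesssim m$, and the proof of part 2 gives $\Lambda_n(K_2)\asymp n^{-\gamma}$.

Take $K=(K_1+K_2)/2$, and mark the eigenvalues of $K_i$ by a superscript. Monotonicity and Weyl's inequality give

$$b_k(A)\ge\tfrac12b^{(i)}_k(A),\qquad b_{k_1+k_2+1}(A_1\cap A_2)\le b^{(1)}_{k_1+1}(A_1)+b^{(2)}_{k_2+1}(A_2).$$

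Therefore $b_\ell\asymp\ell^{-1/\alpha}$ and $\frac12\Lambda_n(K_2)\le\Lambda_n(K)\le\Lambda_n(K_1)+\Lambda_n(K_2)$. □

Even the slowest exponent $\gamma_-$ exceeds the exponent $1/(4+4\alpha)$ stated in [9]. Faster rates arise when the slow decay of the spectrum is caused by rare inputs, on which a large smoothing bias is cheap.

The next example shows that the usual single-bandwidth criterion can lose a power of $n$.

**Proposition 1.** *Let $n=m^6$ with $m$ a sufficiently large integer. Let $\mathcal X=\{0,1,\dots,m^3\}$, with mass $m^{-5}$ at each nonzero point, and let $\mathcal F=\{0,1\}^{\mathcal X}$. Then $\mathfrak M_n(\mathcal F,\rho)\le Cn^{-2/5}$.*

*Suppose that $\phi$ is supported in $[-1,1]$, that $0<\sigma\le1/4$ is nonrandom, and that $\Omega$ is any real-valued penalty, which may depend on the inputs but not on the responses. Let $\tilde f$ maximize $\hat{\mathcal R}^\sigma-\Omega$ over $\mathcal F$, with ties broken in a fixed order. Then*

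$$\sup_{f^*\in\mathcal F}r_n(\tilde f,f^*)\ge c\,n^{-1/3}.$$

**Proof.** Treat the point $0$ and the set of nonzero points separately. On each, either list all patterns or use the zero function. This gives

$$e_n(h)\le\min\Big\{h^2,\frac1{nh^3}\Big\}+\min\Big\{\frac{h^2}{m^2},\frac{m^3}{nh^3}\Big\}.$$

Both terms sum to $O(n^{-2/5})$ over dyadic $h$, so Theorem 1 proves the first claim.

Put $U_x=n^{-1}\sum_{i:x_i=x}\{\phi_\sigma(y_i-1)-\phi_\sigma(y_i)\}$. The estimator maximizes $\sum_xf(x)U_x-\Omega(f)$. With the inputs and the other statistics fixed, $\tilde f(x)$ is therefore nondecreasing in $U_x$.

Suppose first that $\sigma\le1/m$. Draw $f^*$ uniformly from $\mathcal F$ and use the densities $q_{f^*(x),1,\tau_0}$. Fix $x\ne0$, and condition on the inputs and on the responses at the other points. The value that $\tilde f(x)$ takes when $U_x=0$ is then fixed, and it is wrong with probability $1/2$.

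If $x$ is observed $n_x$ times, then $U_x=0$ with probability at least $(1-4B/m)^{n_x}$ under either value of $f^*(x)$. Since $En_x=m$, Jensen's inequality bounds the error probability below by a constant. Summing over $x\ne0$ gives risk at least $cm^{-2}=cn^{-1/3}$.

Suppose next that $\sigma>1/m$, and put $a=\tau_0(\sigma/20)^2$. For $v\in\{0,1\}$, use at $x=0$ the density

$$(1-z)q^\circ(y)+a\,\psi\Big(\frac{y-v}{\sigma/20}\Big)+\frac a2\,\psi\Big(\frac{y-1+v}{2\sigma}\Big),$$

where $z$ is the mass of the two peaks. It satisfies Assumption 1 with mode $v$, and its value at $1-v$ is lower by $a/2$. After smoothing, the peaks contribute at most $a/20$ at $v$ and more than $a/5$ at $1-v$. The variance of $U_0$ is at most $2B/(n\sigma)$. By Chebyshev's inequality, the sign of $U_0$ favors the wrong value with probability at least $1-C/(n\sigma^5)\ge1-C/m$.

Couple the experiments $v=0$ and $v=1$ so that they share the inputs and the responses at nonzero points. By monotonicity, with probability at least $1-2C/m$, the estimate at $0$ under $v=0$ is no smaller than under $v=1$. At least one of them is then wrong. So one of the two risks is at least $ca\ge cm^{-2}$. □

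Finally, the logarithm in Theorem 1 cannot be removed from a description that uses $e_n$ only up to constants.

**Proposition 2.** *For $n=2\cdot64^m$, $m\ge1$, there are a design and two classes $\mathcal F_\cup\subseteq\mathcal F_\times$, bounded by $1$, whose functions $e_n(\cdot)$ agree up to constants and for which*

$$\mathfrak M_n(\mathcal F_\cup,\rho)\asymp\sup_he_n(h),\qquad\mathfrak M_n(\mathcal F_\times,\rho)\asymp\sum_{j\ge0}e_n(2^{-j})\asymp\log n\cdot\sup_he_n(h).$$

**Proof.** Put $\eta=4^{-m}/2$ and $t_j=2^{-j}$ for $1\le j\le m$. Block $j$ consists of $D_j=n\eta t_j^3\ge2^m$ equally likely points of total mass $a_j=\eta/t_j^2$. One further point carries the remaining mass. Let $\mathcal F_j$ contain all $\{0,1\}$-valued functions supported on block $j$, and let $\mathcal F_\cup=\bigcup_j\mathcal F_j$. Let $\mathcal F_\times$ contain all $\{0,1\}$-valued functions supported on the union of the blocks.

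Listing all patterns on the blocks with $t_j\le h$ gives, for both classes,

$$e_n(h)\le\eta\sum_j\min\{(h/t_j)^2,(t_j/h)^3\}.$$

By the Varshamov–Gilbert bound [23], $\mathcal F_j$ contains at least $e^{cD_j}$ functions that pairwise disagree on mass at least $ca_j$. So $e_n(h)$ is at least a constant times each summand, including the factor $\eta$. The summands decay geometrically away from the largest. Hence the two complexities agree up to constants, with supremum of order $\eta$ and dyadic sum of order $m\eta$.

For $\mathcal F_\cup$, apply Lemma 2 with $J=m$ and $\mathcal G_k=\mathcal F_\cup$. Use length $\log2$ for the zero function and $D_j\log2+\log(2m)$ for the other elements of $\mathcal F_j$. If $f^*\in\mathcal F_j$, take $g=f^*$ when $h_k\ge t_j$, at cost $O(\eta(t_j/h_k)^3)$. Otherwise take $g=0$, at cost at most $\eta(h_k/t_j)^2+\eta(t_m/h_k)^3$. Since $h_0^2=2\eta$, the total is $O(\eta)$.

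For $\mathcal F_\times$, draw $f^*$ uniformly and use $q_{f^*(x),t_j,\tau}$ on block $j$. By (8), the laws of the sample before and after flipping one value have divergence at most $C\tau^2na_jt_j^5/D_j=C\tau^2$. Choose the constant $\tau$ so that this is at most $1/2$. By Pinsker's inequality, any estimator then misses each value by at least $1/2$ with probability at least $1/4$. By (7), the risk is at least $c\sum_ja_jt_j^2=cm\eta$. Theorem 1 supplies the remaining two inequalities. □

## 5. Conclusions

For bounded conditional densities of smoothness $\beta\le2$, metric entropy in the truncated distances $d_h$ determines the minimax excess modal risk up to one logarithm, for every bounded class and every design. For bounded kernels and their additive combinations, trimmed eigenvalues take the place of the ordinary spectrum. The eigenvalue and sup-norm conditions of [9] together describe the hardest case with a given polynomial decay.

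The estimator (4) uses $\beta$, $L$ and $B$ and searches over all chains, so we make no claim of computational efficiency. Its output is pieced together from dictionary elements and need not itself be additive. Characterizations for $\beta>2$, and for noise with a lower bound on the curvature at the mode, are left open.
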